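# A Short Proof of Completeness for the Transportability of Experimental Results

Claude

*Autonomous unpublished manuscript*

**Abstract:** A causal effect is transportable if it can be computed from experiments on one population together with passive observations of another. Bareinboim and Pearl showed that a subgraph called an s-hedge is the only obstacle to transportability, and deduced that their algorithm and the do-calculus are complete for the task. This article gives a short, self-contained proof. Its main step turns an s-hedge into two models that differ in a single mechanism, have the same observational distribution, and disagree on the effect. One model can then serve as the source population for both, so no experiments have to be compared. The models are strictly positive, may be taken binary, and are verified by expanding one product. No completeness theorem for ordinary identification is used. The article also corrects a quantifier in the original statement and extends the argument to several sources with limited experiments.

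# 1 Introduction

Experiments are seldom run on the population whose fate they are meant to decide. An investigator who can intervene in a source population $\Pi$ must often predict the result of the same intervention in a target population $\Pi^*$ that can only be observed. Whether this is possible depends on which causal mechanisms the two populations share.

Pearl and Bareinboim [1] formalized the question by means of *selection diagrams*, and Bareinboim and Pearl [2] answered it. They characterized the transportable effects by the absence of an *s-hedge*, gave an algorithm, **sID**, that finds a transport formula whenever there is one, and concluded that the do-calculus is complete for the problem.

The difficult part is to show that an s-hedge rules out transport. This calls for two source–target pairs that agree on all available data and disagree on the effect. The pairs in [2] have different source models, which must be shown to agree under every intervention. The target models are taken from the completeness theorem of Shpitser and Pearl [3], and they obey deterministic parity constraints, so their distributions are not positive. (Section 6 discusses later proofs.)

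We avoid all three complications by proving a sharper statement: the disagreement can be confined to *one mechanism*, located at a node where the populations are allowed to differ.

Section 2 shows the idea on two examples, and Section 3 fixes the definitions. Section 4 states the one-mechanism theorem and derives non-transportability from it. Section 5 gives the algorithm and the completeness theorem. Section 6 relates the argument to other work, and Section 7 concludes. Appendix 1 proves the standard identities that we use, and Appendix 2 contains the remaining proofs.

# 2 Motivation

In the following diagrams, a bidirected edge denotes a hidden common cause, and an arrow from $S$ marks a mechanism that may differ between the populations.

**Example 1.** *Let $X\to Y$, $X\leftrightarrow Y$ and $S\to Y$. Can $P^*(y\mid do(x))$ be transported?*

Let all variables take the values $\pm1$, let the confounder $U$ be a fair sign, and let $P(x\mid u)=(2+xu)/4$. In a first model $M$, let $Y$ be an independent fair sign. In a second model $M'$, let

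$$P'(y\mid x,u)=\tfrac12+\tfrac18\,y\,(1-2xu).$$

Given the observation $X=x$, the mean of $xU$ is $1/2$. The two terms in parentheses therefore cancel, and the models have the same observational distribution. Under $do(x)$ the mean of $xU$ is $0$, and the probability that $Y=1$ is $1/2$ in $M$ and $5/8$ in $M'$. So even if the source is known to be exactly $M$, the target may be either model, and the effect is undetermined.

**Example 2.** *Let $S\to Z\to W\to Y$ and $X\to W$, with $Z\leftrightarrow Y\leftrightarrow X\leftrightarrow W$. Can the same be done by changing only the mechanism of $Z$?*

Here $Z$ sees neither $X$ nor a confounder of $X$, so it cannot compute the cancelling term by itself. The remedy is to spread each of the two terms over a set of variables, in such a way that a term survives only if *every* member of its set takes part. We spread one term over $\{Z,Y\}$ and its negative over $\{Z,Y,X,W\}$. Under observation the terms cancel. An intervention on $X$ destroys the second and exposes the first. If $Z$ declines to take part, both disappear.

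This scheme works in every diagram and yields the following:

- A proof that s-hedges preclude transport, valid for positive distributions, for any prescribed finite ranges, and even when the whole source model is known.
- The graphical characterization, the soundness and completeness of **sID**, and the completeness of the do-calculus. These are Theorems 4–7 and Corollaries 3–4 of [2], the last with a necessary correction (Remark 1).

The only outside result used is the validity of the three rules of do-calculus.

# 3 Preliminaries

A causal diagram $G$ is an acyclic directed graph with additional bidirected edges. We number its nodes $V=\{1,\dots,n\}$ so that parents precede children. Node $i$ carries a variable with a fixed finite range of at least two values. We write $v_i$ for its value and $v_K$ for the values on a set $K$.

The parents of $i$ form the set $pa(i)$, which excludes $i$, and $pa(K)=\bigcup_{i\in K}pa(i)$. The subgraph induced by $K$ is $G_K$, and $K_{<i}$ is the set of members of $K$ that precede $i$. A nonempty set $K$ is *connected* if the bidirected edges of $G_K$ connect it. The maximal connected subsets of a set are its *c-components*.

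**Definition 1** (Model). *A model for $G$ consists of mutually independent exogenous variables and mechanisms $v_i=f_i(v_{pa(i)},u_i)$. Here $U_i$ is the collection of exogenous variables available to $i$, and $U_i$ and $U_j$ are disjoint for $i\neq j$ unless $i\leftrightarrow j$. A mechanism may ignore some of its arguments. We require $P(v)>0$ for all $v$.*

Positivity is also the requirement placed on counterexamples in [2, Lemma 2]. The intervention $do(x)$ replaces the mechanisms of $X$ by constants, and the resulting distribution is $P_x$. For $B\subseteq V$ put

$$Q[B](v)=P\big(v_B\mid do(v_{V\setminus B})\big).$$

An exogenous state that produces $v$ also produces $v_B$ under this intervention. Hence $Q[B](v)\ge P(v)>0$, and all conditionals of $Q[B]$ are defined.

A model can also be specified by conditional distributions $p_i(v_i\mid v_{pa(i)},u_i)$, each realized with an additional private uniform variable. In that case

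$$Q[B](v)=\mathbb E\prod_{i\in B}p_i(v_i\mid v_{pa(i)},U_i).\tag{1}$$

Throughout, $\mathbb E$ averages over the exogenous variables with $v$ held fixed.

**Definition 2** (Selection diagram [1, 2]). *A selection diagram $D$ consists of $G$, a set $\Delta\subseteq V$, and an arrow $S_i\to i$ from a new node for each $i\in\Delta$. A source–target pair $\langle M,M^*\rangle$ of models for $G$ is compatible with $D$ if, for every $i\notin\Delta$, the two models have the same $f_i$ and the same distribution of $U_i$.*

Stars mark target quantities. In the do-calculus, a star is written as conditioning on the selection nodes.

**Definition 3** (Transportability [1, 2]). *Let $X,Y\subseteq V$ be disjoint. The effect $P^*_x(y)$ is transportable in $D$ if it has the same value in any two compatible pairs that agree on $P^*(v)$ and on all observational and interventional distributions of the source.*

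We need three standard identities. The first two are due to Tian and Pearl [4], and their derivability in the do-calculus goes back to [3, 5]. The third is a case of direct transport [1].

**Lemma 1.** *The following identities hold and can be derived by do-calculus and probability manipulations. Parts (a) and (b) apply in either population.*

*(a) If $B\subseteq T$ and $pa(B)\cap T\subseteq B$, then $Q[B]=\sum_{v_{T\setminus B}}Q[T]$.*

*(b) If $K$ is a c-component of $T$, then $Q[K]=\prod_{i\in K}Q[T](v_i\mid v_{T_{<i}})$. Consequently $Q[T]$ is the product of $Q[K]$ over the c-components $K$ of $T$.*

*(c) If $K\cap\Delta=\emptyset$, then $Q^*[K]=Q[K]$.*

*Proof.* See Appendix 1. ∎

From now on, fix the query $P^*_x(y)$, and let $A$ be the set of ancestors of $Y$ in $G_{V\setminus X}$, including $Y$ itself. Applying (a) to $A\subseteq V\setminus X$, and then (b) to $A$, gives

$$P^*_x(y)=\sum_{v_{A\setminus Y}}\ \prod_{C\text{ a c-component of }A}Q^*[C].\tag{2}$$

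Here $v_X=x$ and $v_Y=y$, and the values outside $A\cup X$ are arbitrary.

# 4 Characterizing non-transportable effects

We first recall the obstruction found in [2].

**Definition 4** (s-hedge). *An $R$-rooted sC-forest is a subgraph of $D$, not necessarily induced, in which the observed nodes are connected by bidirected edges, each has at most one child, those with no child form the set $R$, and at least one receives a selection arrow. An s-hedge for $P^*_x(y)$ is a pair $F'\subseteq F$ of $R$-rooted sC-forests such that $F$ meets $X$, $F'$ does not, and every node of $R$ remains an ancestor of $Y$ when the edges into $X$ are deleted.*

Only the node sets of the forests matter. Call $(C,T)$ a *hedge pair* if

- **(H1)** $C\subseteq T\subseteq V$, and both $C$ and $T$ are connected;
- **(H2)** $C\subseteq A$ and $T\cap X\neq\emptyset$;
- **(H3)** every node of $T\setminus C$ has a child in $T$.

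**Lemma 2.** *There is an s-hedge for $P^*_x(y)$ if and only if there is a hedge pair $(C,T)$ with $C\cap\Delta\ne\emptyset$.*

*Proof.* See Appendix 2. ∎

The next lemma performs the spreading described in Example 2.

**Lemma 3** (All or nothing). *Let $K$ be connected and let $h$ be any real function of $v_{pa(K)}$. One can place finitely many independent fair signs on the bidirected edges of $G_K$, and choose real functions $g_i$ $(i\in K)$ of $v_{pa(i)}$ and of the signs on the edges at $i$, so that*

$$\mathbb E\prod_{i\in K}g_i=h,\qquad \mathbb E\prod_{i\in J}g_i=0\quad\text{for }\emptyset\ne J\subsetneq K.$$

*Proof.* See Appendix 2. ∎

Applying this lemma once to $C$ and once to $T$ gives the central result, which concerns a single population.

**Theorem 1** (One mechanism). *Let $(C,T)$ be a hedge pair and let $\ell$ be any node of $C$. There are positive models $M$ and $M'$ for $G$, identical except for the mechanism of $\ell$, such that $P(v)=P'(v)$ for all $v$ but $P_x(y)\neq P'_x(y)$.*

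*Proof.* See Appendix 2. ∎

**Corollary 1.** *If there is an s-hedge for $P^*_x(y)$, then $P^*_x(y)$ is not transportable.*

*Proof.* By Lemma 2 we can apply Theorem 1 with $\ell\in C\cap\Delta$. The pairs $\langle M,M\rangle$ and $\langle M,M'\rangle$ are compatible with $D$. They have the same source model and the same target observations, but different target effects. ∎

# 5 Completeness of the algorithm and of the do-calculus

The procedure in Figure 1 is **sID** with its recursion unrolled. It tries to compute each factor of eq. (2) from the target observations, and otherwise looks for it among the source experiments.

> For each c-component $C$ of $A$:
>
> 1. Set $T=V$, so that $Q^*[T]=P^*(v)$.
> 2. While one of the following operations shrinks $T$, apply it and compute the new $Q^*[T]$ by the corresponding part of Lemma 1:
>    - (a) replace $T$ by the set of ancestors of $C$ in $G_T$, including $C$;
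>    - (b) replace $T$ by its c-component that contains $C$.
> 3. If $T=C$, keep the resulting expression for $Q^*[C]$.
> 4. Otherwise, if $C\cap\Delta=\emptyset$, use $Q[C]$ for $Q^*[C]$.
> 5. Otherwise, stop with **FAIL**$(C,T)$.
>
> Return eq. (2) with these expressions substituted.

**Figure 1** Deciding transportability. Step 2 shrinks $T$ fewer than $n$ times per component, so the decision takes polynomial time.

**Theorem 2** (Completeness; Bareinboim and Pearl [2]). *The following are equivalent:*

*(i) $P^*_x(y)$ is transportable in $D$.*

*(ii) $D$ contains no s-hedge for $P^*_x(y)$.*

*(iii) The procedure in Figure 1 does not fail.*

*When these conditions hold, the returned formula is correct and can be derived by do-calculus and probability manipulations.*

*Proof.* See Appendix 2. ∎

The same conclusion holds for the recursive form in [2, Figure 5]. As in the soundness proof given there, we read the output of its line 10 as the source counterpart of the factor being computed. Thus all variables outside the current component are set by intervention.

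**Corollary 2.** *The algorithm **sID** is sound and complete, and each of its failures exhibits an s-hedge for the original query.*

*Proof.* See Appendix 2. ∎

**Remark 1.** Corollary 4 of [2] words condition (ii) as the absence of an s-hedge for $P^*_{x'}(y')$ for all $X'\subseteq X$ and $Y'\subseteq Y$. By Theorem 2, that condition is sufficient. Allowing subsets of $Y$ changes nothing, since an s-hedge for $P^*_x(y')$ is also one for $P^*_x(y)$. Allowing proper subsets of $X$, however, makes the necessity claim false.

The same slip occurs in [3]. It was corrected by Shpitser [6], who credits E. Perković with pointing out a counterexample, and we adapt the example given there. Take

$$W\to X_1\to Y\leftarrow X_2,\qquad X_2\leftrightarrow W\leftrightarrow Y,\qquad S\to Y.$$

The sets $\{W,Y\}\subset\{W,X_2,Y\}$ give an s-hedge for $P^*_{x_2}(y)$. Yet $P^*_{x_1,x_2}(y)$ is transportable: here $A=\{Y\}$, and step 2 shrinks $V$ to $\{W,X_2,Y\}$, then to $\{X_2,Y\}$, and then to $\{Y\}$. Condition (ii) is therefore the correct form of the criterion.

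# 6 Other perspectives on completeness

Completeness for a single population was proved by Shpitser and Pearl [3] and by Huang and Valtorta [5]. The parity models of [3] rest on the fact that each hidden bit on a bidirected edge is counted twice, and Lemma 3 uses the same fact. Parity models also underlie [2] and the later completeness proofs of Lee, Correa and Bareinboim for arbitrary collections of experiments [7] and of populations [8]. Several sources with limited experiments had been treated earlier in [9].

Kivva et al. [10, 11] observed that the models of [7, 8] violate positivity, which the soundness of the algorithms requires, and supplied new proofs for a single population. The two models in [10] also differ in just one place, namely the distribution of a hidden variable, which is obtained from a linear system. Under Definition 2, changing a hidden common cause requires selection arrows at both of its children, whereas an s-hedge guarantees only one. Theorem 1 puts the change at a prescribed observed node. General methods for extending elementary counterexamples to positive and faithful ones are developed in [12]. Our models are positive from the start.

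The closest precedent for our technique is the work of Evans [13] on the dimension of hidden-variable models. He perturbs the uniform distribution by local terms whose product over a bidirected-connected set survives marginalization, and Lemma 3 is an elementary version of that device. What we add is the exact cancellation of two such products on nested sets, around a baseline that carries the difference to $Y$. This gives the one-mechanism property and removes the source population from the proof.

The cancellation extends by inclusion–exclusion to the setting of [8]. Suppose that the data are distributions $Q^{(j)}[B_j]$, $j=1,\dots,m$, where the $j$th comes from a population that may differ from the target on $\Delta_j$. A population may occur more than once, and it may be the target itself. For unconditional effects we recover the criterion of [8], and of [7, 10] for one population, with positive models on any prescribed finite ranges. This extension is not needed for Theorem 2.

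**Proposition 1.** *These data determine $P^*_x(y)$ if and only if, for every c-component $C$ of $A$, there is a $j$ such that $C\subseteq B_j\setminus\Delta_j$ and step 2 of Figure 1, started at $T=B_j$, ends at $C$.*

*Proof.* See Appendix 2. ∎

# 7 Conclusions

A transport problem splits into one factor for each c-component of $A$. A factor with no selection arrow is supplied by the source, and a factor that can be isolated by ancestral sets and c-components is supplied by the target. If a factor is of neither kind, then a change in one mechanism of the target alters the effect while leaving the observations intact. Consequently, when the source experiments fail to determine an effect, no further knowledge about the source can determine it in general, not even its structural equations and exogenous distribution.

# Appendix 1: the do-calculus and the c-component identities

Separation means d-separation, with each bidirected edge read as a hidden common parent. In particular, a path is blocked by any conditioned interior node that emits one of its arrows. The graph $G_{\overline X\underline Z}$ is obtained by deleting all edges with an arrowhead in $X$ and all arrows out of $Z$.

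For any disjoint sets $X,Y,Z,W$, the following rules are valid in positive models [14].

1. $P_x(y\mid z,w)=P_x(y\mid w)$ if $Y$ and $Z$ are separated by $X\cup W$ in $G_{\overline X}$.
2. $P_{x,z}(y\mid w)=P_x(y\mid z,w)$ if they are so separated in $G_{\overline X\underline Z}$.
3. $P_{x,z}(y\mid w)=P_x(y\mid w)$ if they are so separated in $G_{\overline{X\cup Z(W)}}$, where $Z(W)$ consists of the nodes of $Z$ that are not ancestors of $W$ in $G_{\overline X}$.

Selection nodes have no parents, so conditioning on them opens no path. A derivation in $G$ is therefore also a derivation for starred quantities in $D$.

**Proof of Lemma 1.** (a) Once the edges into $V\setminus B$ are deleted, the nodes of $T\setminus B$ are isolated. By Rule 3, adding $do(v_{T\setminus B})$ to $do(v_{V\setminus T})$ leaves the distribution of $B$ unchanged.

(b) For $i\in K$ put $B=T_{<i}\cup\{i\}$, $L=K_{<i}\cup\{i\}$ and $Z=B\setminus L$. Then

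$$Q[T](v_i\mid v_{T_{<i}})=Q[B](v_i\mid v_{K_{<i}},v_Z)=Q[L](v_i\mid v_{K_{<i}})=Q[K](v_i\mid v_{K_{<i}}).$$

The outer equalities follow from (a), and the middle one is Rule 2. To check its condition, delete the edges into $V\setminus B$ and the arrows out of $Z$, and consider a path from $Z$ to $i$. If the path visits $V\setminus B$, it is blocked there. Otherwise it uses an edge between $Z$ and $L$. That edge is not bidirected, since $K$ is a c-component of $T$, so it is an arrow from $L$ into $Z$. Its tail lies in $K_{<i}$ and blocks the path. Both claims now follow from the chain rule.

(c) The distribution $Q[K]$ depends only on the mechanisms of $K$ and on the distributions of their exogenous inputs, which the populations share. In the do-calculus this is Rule 1, because deleting the edges into $V\setminus K$ isolates every selection node. ∎

# Appendix 2: proofs of the main results

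**Proof of Lemma 2.** Given an s-hedge, let $C$ and $T$ be the sets of observed nodes of $F'$ and $F$. Then (H1) holds, $C$ meets $\Delta$, and $T$ meets $X$. Each node of $C$ has a directed path within $F'$ to $R$, and from there to $Y$, avoiding $X$. Thus $C\subseteq A$. The nodes of $T\setminus C$ are not in $R$, which gives (H3).

Conversely, given a hedge pair with $C\cap\Delta\neq\emptyset$, let $F'$ consist of $C$ with its bidirected edges and selection arrows. Let $F$ consist of $T$ with its bidirected edges and selection arrows, together with one arrow from each node of $T\setminus C$ to a child in $T$. These form an s-hedge with $R=C$. ∎

**Proof of Lemma 3.** Let $z$ range over the configurations of $pa(K)$. Then

$$h=\sum_z h(z)\prod_{i\in K}\mathbf 1[v_{pa(i)}=z_{pa(i)}]=\sum_z\prod_{i\in K}h_{i,z}(v_{pa(i)}),$$

where the constant $h(z)$ has been absorbed into one of the factors. Give each bidirected edge $e$ of $G_K$ an independent fair sign $U_{e,z}$ for every $z$, and put

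$$g_i=\sum_z h_{i,z}(v_{pa(i)})\prod_{e\ni i}U_{e,z}.$$

Let $\emptyset\neq J\subseteq K$. A term in the expansion of $\prod_{i\in J}g_i$ chooses an index $z(i)$ for each $i\in J$. Its product of signs equals $1$ if every sign in it occurs twice, and has mean zero otherwise. The first case occurs exactly when, for every edge $i\leftrightarrow j$ of $G_K$ with $i\in J$, we have $j\in J$ and $z(j)=z(i)$. Since $K$ is connected, this means that $J=K$ and $z(\cdot)$ is constant. Those terms sum to $h$. ∎

**Proof of Theorem 1.** Suppose first that all variables are binary. Label their values $\pm1$ so that every coordinate of $x$ and $y$ is $+1$.

*The models.* Start from a baseline in which each variable is a noisy AND of its parents. For $0<\delta<1/2$, let

$$q_i(v_i\mid v_{pa(i)})=\begin{cases}1-\delta&\text{if }v_i=\min_{j\in pa(i)}v_j,\\ \delta&\text{otherwise,}\end{cases}$$

where an empty minimum is $+1$. Put

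$$h=\mathbf 1[\,v_j=+1\text{ for all }j\in pa(C)\,],\qquad \tilde h=-h\prod_{i\in T\setminus C}v_i\,q_i .$$

By (H3) we have $T\setminus C\subseteq pa(T)$, so $\tilde h$ is a function of $v_{pa(T)}$. By (H1), Lemma 3 applies to $(C,h)$ and to $(T,\tilde h)$. Using independent families of signs, we obtain functions $g_i$ and $\tilde g_i$, which we set to zero outside $C$ and $T$ respectively. Define

$$p_i=q_i+\varepsilon^{1/|C|}\,v_i\,g_i+\varepsilon^{1/|T|}\,v_i\,\tilde g_i .\tag{3}$$

Neither $g_i$ nor $\tilde g_i$ depends on $v_i$, so $p_i$ sums to one over $v_i=\pm1$. For any given $\delta$, all the $p_i$ are positive once $\varepsilon>0$ is small enough. Let $M'$ use $p_i$ at every node. Let $M$ be the same model with $q_\ell$ in place of $p_\ell$.

*Their distributions.* Substitute eq. (3) into eq. (1) and expand. Each term takes the second summand on a set $J\subseteq B\cap C$ and the third on a disjoint set $\tilde J\subseteq B\cap T$. By independence and Lemma 3, its mean is zero unless $J\in\{\emptyset,C\}$ and $\tilde J\in\{\emptyset,T\}$. Since $C$ and $T$ overlap, only $(\emptyset,\emptyset)$, $(C,\emptyset)$ and $(\emptyset,T)$ remain.

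In $M$, the node $\ell\in C\subseteq T$ belongs to neither $J$ nor $\tilde J$, so only the first of these terms survives and $Q[B]=\prod_{i\in B}q_i$. In $M'$, the other two are present when $C\subseteq B$ and when $T\subseteq B$, respectively. Using the definition of $\tilde h$ and $v_i^2=1$, we get

$$Q'[B]-Q[B]=\varepsilon\,\big(\mathbf 1[C\subseteq B]-\mathbf 1[T\subseteq B]\big)\;h\prod_{i\in C}v_i\prod_{i\in B\setminus C}q_i .\tag{4}$$

Taking $B=V$ gives $P'(v)=P(v)$.

*Their effects.* For $B=V\setminus X$, the difference of indicators in eq. (4) is $1$ by (H2). Hence $P'_x(y)-P_x(y)=\varepsilon\,\Gamma(\delta)$, where

$$\Gamma(\delta)=\sum_{v:\ v_{X\cup Y}\equiv+1}h\prod_{i\in C}v_i\prod_{i\notin X\cup C}q_i$$

is a polynomial in $\delta$ that does not involve $\varepsilon$. We claim that $\Gamma(0)=1$.

Consider a nonzero term at $\delta=0$. Any node outside $X$ with value $+1$ has all its parents equal to $+1$: this is forced by $h$ for nodes of $C$ and by $q_i$ for the others. Working backward from $Y$, we find that $v$ is $+1$ on all of $A$, and in particular on $C$. Each node outside $X\cup C$ equals the minimum of its parents, so working forward we find that $v$ is $+1$ everywhere. This one configuration contributes $1$, which proves the claim.

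Now choose $\delta>0$ small enough that $\Gamma(\delta)>0$, and then choose $\varepsilon$. This settles the binary case.

*Larger ranges.* Designate one value of each variable as $+1$, using $x$ and $y$ on $X\cup Y$. Whenever the binary mechanism outputs $-1$, let the variable take one of its other values uniformly at random, and let its children read all of those values as $-1$. This multiplies each $Q[B](v)$ by the same positive factor in both models and leaves the two effects unchanged. ∎

**Proof of Theorem 2.** (i)⇒(ii) is Corollary 1.

(ii)⇒(iii). Suppose that the procedure stops with **FAIL**$(C,T)$. Then $C\subsetneq T$ and $C$ meets $\Delta$. Neither operation shrinks $T$, so $T$ is connected and each of its nodes has a directed path within $T$ to $C$. This gives (H1) and (H3). If $T$ were disjoint from $X$, those paths would put $T$ inside $A$, contradicting the maximality of the c-component $C$. So (H2) holds as well, and Lemma 2 yields an s-hedge.

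(iii)⇒(i). The returned formula is obtained from $P^*_x(y)$ by the identities of Lemma 1, so it is correct and derivable in the do-calculus. It involves only $P^*(v)$ and source distributions $Q[C]$, so the effect is transportable. ∎

**Proof of Corollary 2.** Line numbers refer to [2, Figure 5]. If no node of $X$ is an ancestor of $Y$, lines 1–2 return $P^*(y)$, which is correct by Rule 3. Otherwise, lines 2–4 discard the non-ancestors of $Y$, treat every remaining node outside $A$ as a treatment, and split $A$ into c-components. This is eq. (2), and it leaves one call for each component $C$.

In that call and its successors, the current graph has a node set $T\supseteq C$, the current distribution is $Q^*[T]$, and the treatments are $T\setminus C$. The outcome set is $C$, or is $Y$ when $C=A$. In either case every node of $C$ has a directed path within $C$ to an outcome. It follows that lines 3 and 4 never apply again, and that lines 2 and 8 are operations (a) and (b) of step 2. Lines 1 and 7 return the required marginal of $Q^*[C]$, when $C$ is $T$ or a c-component of $T$.

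Line 10 is reached only if $T\ne C$ and neither operation shrinks $T$. It tests whether the selection nodes are separated from the outcomes by $T\setminus C$ once the edges into $T\setminus C$ are deleted. In that graph, a selection node pointing into $C$ has an open directed path to an outcome, and every other selection node is isolated. The test therefore succeeds exactly when $C\cap\Delta=\emptyset$. Thus lines 10 and 11 are steps 4 and 5, and the proof of Theorem 2 applies unchanged. ∎

**Proof of Proposition 1.** Sufficiency follows from Lemma 1 and eq. (2). For necessity, suppose that the condition fails for $C$. Let $N=\{j: C\subseteq B_j\setminus\Delta_j\}$, and for $j\in N$ let $T_j\subseteq B_j$ be the set at which step 2 ends. As in the proof of Theorem 2, each $(C,T_j)$ is a hedge pair. For $L\subseteq N$ put $T_L=C\cup\bigcup_{j\in L}T_j$. Then $(C,T_L)$ satisfies (H1) and (H3).

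Build $M'$ and $M$ as in Theorem 1, now with one perturbation for each $L\subseteq N$. It comes from applying Lemma 3, with fresh signs, to the set $T_L$ and the function $(-1)^{|L|}h\prod_{i\in T_L\setminus C}v_iq_i$, and it is scaled by $\varepsilon^{1/|T_L|}$. All the sets $T_L$ contain $C$, so a surviving term uses at most one perturbation. The difference of indicators in eq. (4) becomes

$$\sum_{L\subseteq N}(-1)^{|L|}\,\mathbf 1[T_L\subseteq B]=\mathbf 1[C\subseteq B]\prod_{j\in N}\big(1-\mathbf 1[T_j\subseteq B]\big).$$

This equals $1$ for $B=V\setminus X$, so the effects differ as before. It equals $0$ for $B=B_j$ whenever $C\cap\Delta_j=\emptyset$.

In a first scenario, let every population follow $M$. In a second, let every population follow $M'$, except that a population with $C\cap\Delta_j\neq\emptyset$ uses the baseline $q_i$ at one node $i\in C\cap\Delta_j$, which removes all the perturbation terms. In both scenarios $Q^{(j)}[B_j]=\prod_{i\in B_j}q_i$ for every $j$, while the target effects differ. Larger ranges are handled as in Theorem 1. ∎
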